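# Cascaded Fourier nodes for error entropy and broad learning: Gaussian kernel approximation with no restriction on dimension or radius

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum error entropy criterion is a double sum of Gaussian kernel values, and the broad learning system relies on a layer of randomly generated nodes. Both raise the question of how few data-independent features can replace a kernel. Ordinary random features give only additive accuracy, while the known relative-error constructions have a cost exponential in the dimension or polynomial in the radius of the data. This paper removes both restrictions by alternating random Fourier phases with randomized Hadamard transforms. For any $N$ points, polylogarithmically many such nodes give the information potential to a fixed relative accuracy in one pass, with insertions and deletions. They also give any signed kernel double sum in nearly linear time, up to a relative error and an inverse-polynomial additive term. The whole regularized kernel matrix is approximated spectrally once the number of nodes exceeds its effective dimension by a polylogarithmic factor. Evaluation time is linear in the dimension, and no bound depends on the radius. These results extend to exponential, Matérn and related radial kernels, and nearly logarithmic depth is shown to be necessary for cascades of polylogarithmic width. The guarantees are probabilistic, count exact real operations, and assume data chosen independently of the nodes.

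**Keywords** minimum error entropy, broad learning system, random features, oblivious subspace embedding, maximum mean discrepancy

## 1 Introduction

The broad learning system (BLS) [1] generates its hidden nodes at random and trains only the output weights. To make it robust to outliers and multimodal noise, Zhang, Liu and Chen [2] trained it under the minimum error entropy (MEE) criterion [3]. This criterion sums a Gaussian kernel over all $N^2$ pairs of errors, so they used the quantized criterion (QMEE) of [4], which replaces the inner sum by $L$ codes. The error bound of QMEE is additive, whereas the normalized sum can be as small as $1/N$ and the entropy is its negative logarithm. Moreover, the codebook keeps every sample when the errors are well separated.

The codes of QMEE and the nodes of BLS lead to one question. How many cheap features, fixed before the data are seen, reproduce a Gaussian kernel with *relative* accuracy? Relative accuracy matters even more for signed double sums, which are small because of cancellation. Examples are the quadratic mutual information [3] and the maximum mean discrepancy (MMD) [5].

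Random Fourier features [6], including their recent fast versions [7], give additive accuracy. To approximate a regularized kernel matrix $\boldsymbol K+\lambda\boldsymbol I$ spectrally, they may need order $N/\lambda$ features, even when the effective dimension $s_\lambda=\operatorname{tr}\boldsymbol K(\boldsymbol K+\lambda\boldsymbol I)^{-1}$ is much smaller [8]. About $s_\lambda$ features suffice when they are adapted to the data [9–11], but such features cannot be generated in advance. The fast Gauss transform [12] and the recent streaming algorithm of [13] discretize space and are suited to low dimension.

The closest results are the sketches of Ahle et al. [14] for kernel matrices and of Phillips and Tai [15] for MMD. They are data-independent and work in high dimension. However, they truncate a Taylor series, so their cost grows at least polynomially with the radius of the data measured in bandwidths. That radius is large in the situations for which MEE is intended: outliers, separated modes and small bandwidths.

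Without a radius assumption, the unweighted sum can be estimated in sublinear time if all samples are stored [16, 17]. For general nonnegative weights, the bound in [17] is $N^{1.173+o(1)}$ at fixed accuracy, times the dimension. These algorithms do not give relative accuracy for signed weights.

This paper shows that a short cascade of Fourier layers answers the question for arbitrary data. The contributions are as follows.

(1) A data-independent map with $s_\lambda\varepsilon^{-2}$ nodes, up to logarithmic factors, approximates $\boldsymbol K+\lambda\boldsymbol I$ within a factor $1\pm\varepsilon$, given only an upper bound on $s_\lambda$. This removes the radius from the width bound of [14]. The result extends to radial kernels that are positive definite in every dimension, Hölder continuous at the origin and polynomially decaying.

(2) Any signed Gaussian double sum becomes a single sum of short vectors. The error is relative apart from an additive term $\tau$, and the cost per sample is polylogarithmic in $1/\tau$. This gives nearly linear algorithms for MMD and quadratic mutual information, and an incremental algorithm for the error entropy that stores no samples.

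(3) One Fourier layer needs nearly $N$ nodes to estimate the information potential within a constant factor. Among cascades of polylogarithmic width, the depth used here for that task is optimal up to a factor $O((\ln\ln N)^2)$.

Several ingredients are known. Randomized Hadamard mixing comes from [18] and is used for kernels in [19]. Compressing after each factor of a product is the idea of [14]. Alternating phases with unitary maps is known from quantum machine learning to generate sums of frequencies [20]. The new step is to show, through a Gaussian Hölder inequality [21], that these dependent frequencies prevent any node from carrying much more than its share of a kernel sum.

Section 2 fixes notation and tools. Section 3 gives the construction and its analysis. Section 4 derives the applications, and Section 5 concludes.

## 2 Brief review of error entropy and broad learning

For errors $\boldsymbol e_1,\dots,\boldsymbol e_N\in\mathbb R^m$ and a bandwidth $\sigma$, the information potential is

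$$V=\frac1{N^2}\sum_{i,j=1}^N\exp\left(-\frac{\|\boldsymbol e_i-\boldsymbol e_j\|^2}{2\sigma^2}\right),\tag{1}$$

and the quadratic Rényi entropy is $-\ln V$. The normalizing constant of the kernel only shifts the entropy and is omitted. A BLS with node matrix $\boldsymbol A$ and scalar targets $\boldsymbol y$ has errors $\boldsymbol y-\boldsymbol{Aw}$. Under MEE it minimizes $-V+\gamma\|\boldsymbol w\|^2$.

After rescaling, the bandwidth is 1. For points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^m$, which may be errors or inputs, write

$$K_{ij}=\exp\left(-\tfrac12\|\boldsymbol x_i-\boldsymbol x_j\|^2\right)=\mathrm E_{\boldsymbol\theta\sim\mathcal N(0,\boldsymbol I)}\,e^{\mathrm i\boldsymbol\theta^{\mathrm T}(\boldsymbol x_i-\boldsymbol x_j)}.\tag{2}$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $*$ the conjugate transpose, and $\preceq$ the semidefinite order. Arithmetic, elementary functions and random sampling have unit cost. Three known inequalities will be used.

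**Gaussian Hölder inequality** [21, Theorem 1]. Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_p$ be jointly Gaussian, each with law $\mathcal N(0,\boldsymbol I_m)$. If the covariance of the stacked vector is at most $q\boldsymbol I_{pm}$, then for every measurable $g\ge0$,

$$\mathrm E\prod_{a=1}^pg(\boldsymbol\theta_a)\le\left(\mathrm E\,g(\boldsymbol\theta_1)^q\right)^{p/q}.\tag{3}$$

**Matrix Freedman inequality** [22, Theorem 1.2, applied to both signs]. Let $\boldsymbol T_n$ be a martingale of Hermitian $r\times r$ matrices starting at zero, with increments of norm at most $\beta$. Let $\boldsymbol W_n$ be the sum of the conditional expectations of its first $n$ squared increments. For $a,v>0$,

$$\Pr\{\exists n:\|\boldsymbol T_n\|\ge a,\ \|\boldsymbol W_n\|\le v\}\le2r\exp\left(-\frac{a^2/2}{v+\beta a/3}\right).\tag{4}$$

**Khintchine inequality.** For independent uniform signs $d_l$, complex vectors $\boldsymbol v_l$ and an integer $n\ge1$,

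$$\mathrm E\Big\|\sum_ld_l\boldsymbol v_l\Big\|^{2n}\le n^n\Big(\sum_l\|\boldsymbol v_l\|^2\Big)^n.\tag{5}$$

The real scalar inequality has constant $(2n-1)!!\le n^n$. The vector form follows by applying Minkowski's inequality to the sum of the squared real coordinates.

## 3 Cascaded Fourier nodes

This section defines the nodes and explains how they are used. It then proves the approximation theorem, shows that depth is needed, and treats other kernels.

### 3.1 The cascade

Let the width $L$ be a power of two. Let $\boldsymbol H$ be the symmetric orthogonal Walsh–Hadamard matrix, whose entries are $\pm L^{-1/2}$. Fix a depth $k$ and covariance matrices $\boldsymbol S_1,\dots,\boldsymbol S_k\succeq0$ with $\sum_t\boldsymbol S_t=\boldsymbol I_m$. The default choice is $\boldsymbol S_t=\boldsymbol I_m/k$.

---

**Algorithm 1** Cascaded Fourier nodes

**Initialization (once, independently of the data):** for $t=1,\dots,k$, independently draw a diagonal matrix $\boldsymbol D_t$ of uniform signs, a uniform permutation $\pi_t$ of $\{1,\dots,L\}$, and frequencies $\boldsymbol\omega_{t,1},\dots,\boldsymbol\omega_{t,L}\sim\mathcal N(0,\boldsymbol S_t)$.

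**Input:** $\boldsymbol x\in\mathbb R^m$.

1. Set $\boldsymbol\psi_0(\boldsymbol x)=(1,0,\dots,0)^{\mathrm T}\in\mathbb C^L$.
2. For $t=1,\dots,k$ and $l=1,\dots,L$, set
$$[\boldsymbol\psi_t(\boldsymbol x)]_l=e^{\mathrm i\boldsymbol\omega_{t,l}^{\mathrm T}\boldsymbol x}\,[\boldsymbol H\boldsymbol D_t\boldsymbol\psi_{t-1}(\boldsymbol x)]_{\pi_t(l)}.$$

**Output:** $\boldsymbol\psi(\boldsymbol x)=\boldsymbol\psi_k(\boldsymbol x)$.

---

The algorithm has the following immediate properties.

- Every layer is unitary, so $\|\boldsymbol\psi(\boldsymbol x)\|=1$.
- One evaluation takes $O(kL(m+\log L))$ operations, and the map is stored in $O(kLm)$ numbers.
- For $k=1$, the nodes are ordinary random Fourier features up to signs. For general $k$, they combine the $L^k$ frequencies $\boldsymbol\omega_{1,l_1}+\dots+\boldsymbol\omega_{k,l_k}$, each with law $\mathcal N(0,\boldsymbol I)$.

### 3.2 Error entropy and BLS based on the cascade

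Let $\boldsymbol Z_t\in\mathbb C^{N\times L}$ have rows $\boldsymbol\psi_t(\boldsymbol x_i)^{\mathrm T}$, and put $\hat{\boldsymbol K}=\boldsymbol Z_k\boldsymbol Z_k^*$. For real weights $\boldsymbol u$, the double sum $\boldsymbol u^{\mathrm T}\boldsymbol{Ku}$ is estimated through a single sum:

$$\boldsymbol u^{\mathrm T}\hat{\boldsymbol K}\boldsymbol u=\Big\|\sum_{i=1}^Nu_i\boldsymbol\psi(\boldsymbol x_i)\Big\|^2.\tag{6}$$

In particular, the information potential is estimated by

$$\hat V=\frac1{N^2}\Big\|\sum_{i=1}^N\boldsymbol\psi(\boldsymbol e_i/\sigma)\Big\|^2.\tag{7}$$

Inserting or deleting a sample adds or subtracts one vector. Summaries of different data sets are merged by addition.

For a BLS, the cascade serves as the enhancement layer. Its $2L$ real nodes are $\boldsymbol a(\boldsymbol x)=(\operatorname{Re}\boldsymbol\psi(\boldsymbol x),\operatorname{Im}\boldsymbol\psi(\boldsymbol x))$, so that

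$$\boldsymbol A=[\operatorname{Re}\boldsymbol Z_k\,|\,\operatorname{Im}\boldsymbol Z_k],\qquad\boldsymbol A\boldsymbol A^{\mathrm T}=\operatorname{Re}\hat{\boldsymbol K}.\tag{8}$$

As usual, only the output weights are trained.

### 3.3 Approximation analysis

The next theorem covers both a single double sum and the whole kernel matrix.

**Theorem 1.** Let $\Gamma\ge e$, $s\ge1$, $0<\varepsilon<1$, and let $p\ge2$ be an integer. Suppose that

$$\boldsymbol S_t\preceq\frac{\boldsymbol I}{p\ln\Gamma}\quad(1\le t\le k),\qquad L\ge400\,kp^2\left(\frac s{\varepsilon^2}+p\right).\tag{9}$$

Fix any points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^m$ and any $\boldsymbol U\in\mathbb R^{N\times r}$, with rows $\boldsymbol u_i$, such that

$$\|\boldsymbol U^{\mathrm T}\boldsymbol{KU}\|\le1,\qquad\operatorname{tr}(\boldsymbol U^{\mathrm T}\boldsymbol{KU})\le s,\qquad\Big(\sum_i\|\boldsymbol u_i\|\Big)^2\le\Gamma.\tag{10}$$

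Then

$$\Pr\left\{\|\boldsymbol U^{\mathrm T}(\hat{\boldsymbol K}-\boldsymbol K)\boldsymbol U\|>\varepsilon\right\}\le2(kL+r)e^{-p}.\tag{11}$$

**Proof.** The Gaussian average in (2) is replaced by the layers one at a time. This produces a matrix martingale, and the main work is to bound the contribution of one node.

*Step 1: the martingale.* For $\boldsymbol\xi\in\mathbb R^m$, let $\boldsymbol\Delta(\boldsymbol\xi)=\operatorname{diag}(e^{\mathrm i\boldsymbol\xi^{\mathrm T}\boldsymbol x_i})_{i\le N}$. Let $\boldsymbol b_{t,c}$ be column $c$ of $\boldsymbol Z_{t-1}\boldsymbol D_t\boldsymbol H$. Then column $l$ of $\boldsymbol Z_t$ is $\boldsymbol\Delta(\boldsymbol\omega_{t,l})\boldsymbol b_{t,\pi_t(l)}$, and

$$\sum_c\boldsymbol b_{t,c}\boldsymbol b_{t,c}^*=\boldsymbol Z_{t-1}\boldsymbol Z_{t-1}^*.\tag{12}$$

With an independent vector $\boldsymbol\zeta\sim\mathcal N(0,\sum_{j>t}\boldsymbol S_j)$, define

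$$\boldsymbol M_t=\mathrm E_{\boldsymbol\zeta}\,\boldsymbol U^{\mathrm T}\boldsymbol\Delta(\boldsymbol\zeta)\boldsymbol Z_t\boldsymbol Z_t^*\boldsymbol\Delta(\boldsymbol\zeta)^*\boldsymbol U.$$

Since $\boldsymbol Z_0\boldsymbol Z_0^*$ is the all-ones matrix, (2) gives $\boldsymbol M_0=\boldsymbol U^{\mathrm T}\boldsymbol{KU}$. Also $\boldsymbol M_k=\boldsymbol U^{\mathrm T}\hat{\boldsymbol K}\boldsymbol U$. For $t\ge1$, we have $\boldsymbol M_t=\sum_l\boldsymbol X_{t,l}$, where

$$\boldsymbol X_{t,l}=\mathrm E_{\boldsymbol\zeta}\,\boldsymbol U^{\mathrm T}\boldsymbol\Delta(\boldsymbol\zeta+\boldsymbol\omega_{t,l})\,\boldsymbol b_{t,\pi_t(l)}\boldsymbol b_{t,\pi_t(l)}^*\,\boldsymbol\Delta(\boldsymbol\zeta+\boldsymbol\omega_{t,l})^*\boldsymbol U\succeq0.$$

Let $\mathrm E_t$ denote expectation given all signs, all permutations and the frequencies of the layers before $t$. Under this conditioning, $\boldsymbol X_{t,1},\dots,\boldsymbol X_{t,L}$ are independent. The vector $\boldsymbol\zeta+\boldsymbol\omega_{t,l}$ has covariance $\sum_{j\ge t}\boldsymbol S_j$, so (12) yields

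$$\sum_l\mathrm E_t\boldsymbol X_{t,l}=\boldsymbol M_{t-1}.\tag{13}$$

*Step 2: joint moments through one layer.* Define

$$f_t(\boldsymbol\xi)=\|\boldsymbol U^{\mathrm T}\boldsymbol\Delta(\boldsymbol\xi)\boldsymbol Z_t\|_{\mathrm F}^2,\qquad h_{t,c}(\boldsymbol\xi)=L\|\boldsymbol U^{\mathrm T}\boldsymbol\Delta(\boldsymbol\xi)\boldsymbol b_{t,c}\|^2.$$

These functions satisfy

$$\frac1L\sum_ch_{t,c}(\boldsymbol\xi)=f_{t-1}(\boldsymbol\xi),\qquad f_t(\boldsymbol\xi)=\frac1L\sum_lh_{t,\pi_t(l)}(\boldsymbol\xi+\boldsymbol\omega_{t,l}).\tag{14}$$

The value $h_{t,c}(\boldsymbol\xi)$ is the squared norm of a randomly signed sum of the columns of $\boldsymbol U^{\mathrm T}\boldsymbol\Delta(\boldsymbol\xi)\boldsymbol Z_{t-1}$. Hence Hölder's inequality and (5) give, for any fixed indices $c_a$ and points $\boldsymbol\eta_a$,

$$\mathrm E_{\boldsymbol D_t}\prod_{a=1}^nh_{t,c_a}(\boldsymbol\eta_a)\le n^n\prod_{a=1}^nf_{t-1}(\boldsymbol\eta_a).\tag{15}$$

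Let $l_1,\dots,l_p$ be auxiliary independent uniform indices in $\{1,\dots,L\}$. Let $\rho=p-|\{l_1,\dots,l_p\}|$ be the number of repetitions. We claim that, for fixed $\boldsymbol\xi_1,\dots,\boldsymbol\xi_p$ and conditionally on the layers before $t$,

$$\mathrm E\prod_{a=1}^pf_t(\boldsymbol\xi_a)\le e^{p^2/L}\,\mathrm E\Big[p^{2\rho}\prod_{a=1}^pf_{t-1}(\boldsymbol\xi_a+\boldsymbol\omega_{t,l_a})\Big].\tag{16}$$

By (14), the left side equals $\mathrm E\prod_ah_{t,\pi_t(l_a)}(\boldsymbol\eta_a)$ with $\boldsymbol\eta_a=\boldsymbol\xi_a+\boldsymbol\omega_{t,l_a}$. Fix the indices and frequencies, and partition $\{1,\dots,p\}$ into blocks $B$ according to the value of $l_a$. The permutation sends the blocks to a uniform tuple of distinct indices. Since $p\le L/2$, each such tuple has probability at most

$$L^{-(p-\rho)}\prod_{j<p}(1-j/L)^{-1}\le L^{-(p-\rho)}e^{p^2/L}.$$

All terms are nonnegative, so the distinctness restriction can be dropped:

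$$\mathrm E_{\pi_t}\prod_ah_{t,\pi_t(l_a)}(\boldsymbol\eta_a)\le e^{p^2/L}\prod_B\Big(\frac1L\sum_c\prod_{a\in B}h_{t,c}(\boldsymbol\eta_a)\Big).$$

By (14), a singleton block $\{a\}$ contributes exactly $f_{t-1}(\boldsymbol\eta_a)$, which does not depend on $\boldsymbol D_t$. The other blocks, if any, contain $n\le\min(p,2\rho)$ elements in total. Expanding their product and applying (15) costs at most $n^n\le p^{2\rho}$. This proves (16).

*Step 3: no node is heavy.* We next show that, for all $t$ and $l$,

$$\mathrm E\,(L\operatorname{tr}\boldsymbol X_{t,l})^p\le(e^2ps)^p.\tag{17}$$

The function $g=f_0$ is deterministic. By (2) and (10),

$$0\le g\le\Gamma,\qquad\mathrm E_{\boldsymbol\theta\sim\mathcal N(0,\boldsymbol I)}\,g(\boldsymbol\theta)=\operatorname{tr}(\boldsymbol U^{\mathrm T}\boldsymbol{KU})\le s.\tag{18}$$

We have $L\operatorname{tr}\boldsymbol X_{t,l}=\mathrm E_{\boldsymbol\zeta}\,h_{t,\pi_t(l)}(\boldsymbol\zeta+\boldsymbol\omega_{t,l})$. Write its $p$th power using independent copies $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_p$ of $\boldsymbol\zeta$. Apply (15) at layer $t$, and then (16) at layers $t-1,\dots,1$. At each application the arguments are independent of that layer and of the earlier ones, so they may be held fixed. The result is

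$$\mathrm E\,(L\operatorname{tr}\boldsymbol X_{t,l})^p\le p^pe^{kp^2/L}\,\mathrm E\Big[p^{2R}\prod_{a=1}^pg(\boldsymbol\theta_a)\Big],\qquad\boldsymbol\theta_a=\boldsymbol\zeta_a+\boldsymbol\omega_{t,l}+\sum_{j<t}\boldsymbol\omega_{j,l_{j,a}}.\tag{19}$$

Here the $l_{j,a}$ are independent uniform indices, $\rho_j$ is their number of repetitions at layer $j$, and $R=\sum_{j<t}\rho_j$.

Given these indices, the $\boldsymbol\theta_a$ are jointly Gaussian, and each has law $\mathcal N(0,\boldsymbol I)$. Their stacked covariance is $\sum_{j=1}^k\boldsymbol C_j\otimes\boldsymbol S_j$, where the $p\times p$ matrices $\boldsymbol C_j$ are as follows.

- For $j<t$, the entry $(a,a')$ is 1 if $l_{j,a}=l_{j,a'}$ and 0 otherwise. The norm is the largest block size, which is at most $1+\rho_j$.
- For $j=t$, all entries are 1, and the norm is $p$.
- For $j>t$, the matrix is the identity.

By (9) and $\sum_j\boldsymbol S_j=\boldsymbol I$, this covariance is at most $q\boldsymbol I$ with

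$$q=1+\frac{R+p}{p\ln\Gamma}.$$

Inequalities (3) and (18) now give

$$\mathrm E\Big[\prod_ag(\boldsymbol\theta_a)\,\Big|\,(l_{j,a})\Big]\le(s\Gamma^{q-1})^{p/q}\le s^p\Gamma^{p(q-1)}=s^pe^{R+p}.\tag{20}$$

Within a layer, each index repeats an earlier one with conditional probability at most $p/L$. Therefore

$$\mathrm E\,(ep^2)^{\rho_j}\le(1+ep^3/L)^p\le e^{ep^4/L}.$$

Substituting into (19) and using $L\ge4kp^3$ gives

$$\mathrm E\,(L\operatorname{tr}\boldsymbol X_{t,l})^p\le(e\,p\,s)^p\exp\left(\frac{k(p^2+ep^4)}L\right)\le(e^2ps)^p,$$

which is (17).

*Step 4: concentration.* Put $\beta=e^3ps/L$. By (9), $\beta\le\varepsilon^2/(19kp)$. Define

$$\boldsymbol X'_{t,l}=\boldsymbol X_{t,l}\mathbf 1\{\operatorname{tr}\boldsymbol X_{t,l}\le\beta\},\qquad\boldsymbol T_t=\sum_{j\le t}\sum_l(\boldsymbol X'_{j,l}-\mathrm E_j\boldsymbol X'_{j,l}),\qquad\boldsymbol B_t=\sum_{j\le t}\sum_l\mathrm E_j(\boldsymbol X_{j,l}-\boldsymbol X'_{j,l}).$$

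By (17) and Markov's inequality, the probability that any matrix is truncated is at most $kLe^{-p}$. Moreover, $0\preceq\boldsymbol B_t\preceq\boldsymbol B_k$ and

$$\mathrm E\operatorname{tr}\boldsymbol B_k\le\sum_{t,l}\beta^{1-p}\,\mathrm E(\operatorname{tr}\boldsymbol X_{t,l})^p\le kL\beta e^{-p}.$$

Since $\beta\le\varepsilon/2$, the event $\operatorname{tr}\boldsymbol B_k>\varepsilon/2$ also has probability at most $kLe^{-p}$.

Reveal the frequencies one at a time, in lexicographic order. The summands of $\boldsymbol T_k$ are then martingale increments of norm at most $\beta$. Their conditional second moments are at most $\beta\,\mathrm E_j\boldsymbol X_{j,l}$. By (13), the sum of these moments through layer $t$ is at most $\beta(\boldsymbol M_0+\dots+\boldsymbol M_{t-1})$.

Suppose that neither exceptional event occurs. Then (13) gives $\boldsymbol M_t-\boldsymbol M_0=\boldsymbol T_t-\boldsymbol B_t$. If $t$ is the first index with $\|\boldsymbol M_t-\boldsymbol M_0\|>\varepsilon$, then $\|\boldsymbol T_t\|>\varepsilon/2$, while the sum of conditional second moments has norm at most $2k\beta$. By (4), this has probability at most

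$$2r\exp\left(-\frac{\varepsilon^2/8}{2k\beta+\beta\varepsilon/6}\right)\le2r\exp\left(-\frac{\varepsilon^2}{18k\beta}\right)\le2re^{-p}.$$

Adding the three probabilities proves (11). ∎

The trace bound (17) uses the data only through (18). This is why neither the dimension nor the radius appears.

For a prescribed failure probability $\delta\in(0,1)$, take $\boldsymbol S_t=\boldsymbol I/k$ and

$$p=\left\lceil C\ln\frac{2rs\ln\Gamma}{\varepsilon\delta}\right\rceil,\qquad k=\lceil p\ln\Gamma\rceil,\qquad L=O\left(p^3\ln\Gamma\left(\frac s{\varepsilon^2}+p\right)\right),\tag{21}$$

where $L$ is the least power of two allowed by (9). Since $kL=O(p^5s\varepsilon^{-2}\ln^2\Gamma)$, a sufficiently large absolute constant $C$ makes (11) at most $\delta$. The same holds if $k$ is doubled.

### 3.4 Necessity of depth

**Theorem 2.** Let $N\ge2$, $m=1$, $\sigma=1$ and $e_j=j$ for $1\le j\le N$. For every cascade of width $L$ and depth $k$,

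$$\Pr\{\hat V\ge V/2\}\le C\ln N\sqrt{L^k/N},$$

where $C$ is an absolute constant.

**Proof.** Use the functions of Step 2 with $\boldsymbol U$ the all-ones column. Then $N^2\hat V=f_k(0)$ and $g(\theta)=|\sum_je^{\mathrm ij\theta}|^2$. Since $\mathrm E_{\boldsymbol D_t}h_{t,c}=f_{t-1}$, Eq. (14) shows that the expectation of $f_k(0)$ over all signs is

$$L^{-k}\sum_{l_1,\dots,l_k}g(\omega_{1,l_1}+\dots+\omega_{k,l_k}).$$

Jensen's inequality and subadditivity of the square root give $\mathrm E\sqrt{f_k(0)}\le L^{k/2}\,\mathrm E\sqrt{g(\theta)}$, where $\theta\sim\mathcal N(0,1)$.

On $[-\pi,\pi]$ we have $\sqrt{g(\theta)}\le\min(N,\pi/|\theta|)$, and the law of $\theta$ modulo $2\pi$ has bounded density. Hence $\mathrm E\sqrt{g(\theta)}=O(\ln N)$. The diagonal terms of (1) give $N^2V\ge N$, and Markov's inequality finishes the proof. ∎

For constant success probability, one layer therefore needs $\Omega(N/\ln^2N)$ nodes. A cascade of polylogarithmic width needs depth $\Omega(\ln N/\ln\ln N)$.

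### 3.5 Other radial kernels

By Schoenberg's theorem [23], a continuous radial kernel with $\kappa(0)=1$ that is positive definite in every dimension has the form

$$\kappa(z)=\int e^{-vz^2/2}\,\mathrm d\nu(v)$$

for a probability measure $\nu$ on $[0,\infty)$. Assume that, for some $a,C_0>0$,

$$1-\kappa(z)\le C_0z^a\quad(z\le1),\qquad\kappa(z)\le C_0z^{-a}\quad(z\ge1).\tag{22}$$

This includes the Matérn and rational quadratic kernels. It also includes $e^{-z^\alpha}$ for $0<\alpha\le2$, as used in generalized error entropy criteria [24].

**Theorem 3.** Let $K_{ij}=\kappa(\|\boldsymbol x_i-\boldsymbol x_j\|)$ for such a kernel. Let $\Gamma\ge e$, $s\ge1$, $r\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a data-independent concatenation of $J=O(\ln^2(\Gamma/\varepsilon))$ rescaled cascades with the following property. For any fixed points and $\boldsymbol U\in\mathbb R^{N\times r}$ satisfying (10), its Gram matrix satisfies

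$$\|\boldsymbol U^{\mathrm T}(\hat{\boldsymbol K}-\boldsymbol K)\boldsymbol U\|\le\varepsilon$$

with probability at least $1-\delta$. Each cascade has the parameters (21), with $\varepsilon/(4J)$ and $\delta/J$ in place of $\varepsilon$ and $\delta$. The constant in $J$ depends only on $a$ and $C_0$.

**Proof.** Put $\tau=\varepsilon/(2\Gamma)$. We first approximate $\kappa$ by a short positive sum of Gaussians, which is a standard device (see, e.g., [25]). For $T\ge1$,

$$\nu((T,\infty))\le\frac{1-\kappa(T^{-1/2})}{1-e^{-1/2}},\qquad\nu([0,1/T))\le e^{1/2}\kappa(T^{1/2}).$$

By (22), these masses total at most $\tau/2$ for some $T$ with $\ln T=O(\ln(1/\tau))$.

Split $[1/T,T]$ into $O(\ln(1/\tau))$ intervals, each contained in some $[v_0,2v_0]$. Let $n=\lceil\log_2(4/\tau)\rceil$. On each interval, Carathéodory's theorem replaces $\nu$ by a positive measure on at most $n$ points of $[v_0,2v_0]$ with the same moments of orders $0,\dots,n-1$.

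For every $y\ge0$, the Taylor polynomial of $v\mapsto e^{-vy}$ of degree $n-1$ at $3v_0/2$ has error at most

$$\frac{(v_0y/2)^ne^{-v_0y}}{n!}\le2^{-n}$$

on $[v_0,2v_0]$. The replacements therefore change the integral by at most $2^{1-n}\le\tau/2$ in total. This gives $J=O(\ln^2(1/\tau))$ scales $v_b$ and weights $w_b\ge0$, with $\sum_bw_b\le1$, such that

$$\sup_{z\ge0}\Big|\kappa(z)-\sum_{b=1}^Jw_be^{-v_bz^2/2}\Big|\le\tau.$$

Let $\boldsymbol K_b$ be the Gaussian kernel matrix of the points $\sqrt{v_b}\,\boldsymbol x_i$. Both the norm and the absolute trace of $\boldsymbol U^{\mathrm T}(\boldsymbol K-\sum_bw_b\boldsymbol K_b)\boldsymbol U$ are at most $\tau\Gamma=\varepsilon/2$. Hence $\sqrt{w_b/2}\,\boldsymbol U$ satisfies (10) for $\boldsymbol K_b$.

Use the features $(\sqrt{w_b}\,\boldsymbol\psi^{(b)}(\sqrt{v_b}\,\boldsymbol x))_{b\le J}$. By Theorem 1 and a union bound, with probability at least $1-\delta$ each component adds an error of at most $2\varepsilon/(4J)$. The total error is then at most $\varepsilon$. ∎

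## 4 Applications

The results below are stated for the Gaussian kernel, with $\varepsilon,\delta\in(0,1)$. Except for Corollary 2, they also hold for the kernels of Theorem 3, by the same proofs and with additional logarithmic factors.

### 4.1 Error entropy and signed double sums

**Corollary 1.** Let $0<\tau\le1/e$. There is a cascade with

$$k=O\left(p\ln\frac1\tau\right),\qquad L=O\left(\frac{p^4}{\varepsilon^2}\ln\frac1\tau\right),\qquad p=O\left(\ln\frac{2\ln(1/\tau)}{\varepsilon\delta}\right),$$

such that, for any fixed points and any fixed $\boldsymbol u\in\mathbb R^N$, with probability at least $1-\delta$,

$$\left|\,\Big\|\sum_iu_i\boldsymbol\psi(\boldsymbol x_i)\Big\|^2-\boldsymbol u^{\mathrm T}\boldsymbol{Ku}\,\right|\le\varepsilon\left(\boldsymbol u^{\mathrm T}\boldsymbol{Ku}+\tau\|\boldsymbol u\|_1^2\right).\tag{23}$$

If $\boldsymbol u\ge0$ and $\tau\le1/(3N)$, the right side is at most $\frac43\varepsilon\,\boldsymbol u^{\mathrm T}\boldsymbol{Ku}$.

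**Proof.** For $\boldsymbol u\ne0$, apply Theorem 1 and (21) to $\boldsymbol U=\boldsymbol u/(\boldsymbol u^{\mathrm T}\boldsymbol{Ku}+\tau\|\boldsymbol u\|_1^2)^{1/2}$, with $r=s=1$ and $\Gamma=1/\tau$. For nonnegative weights, $\boldsymbol u^{\mathrm T}\boldsymbol{Ku}\ge\|\boldsymbol u\|^2\ge\|\boldsymbol u\|_1^2/N$. ∎

For $\varepsilon\le1/4$ and $\tau=1/(3N)$, the estimator (7) thus gives the error entropy within $2\varepsilon$. With $\varepsilon$ and $\delta$ fixed, its width is $O(\ln N(\ln\ln N)^4)$ and its depth is $O(\ln N\ln\ln N)$. By Theorem 2, this depth is within $O((\ln\ln N)^2)$ of the best possible at polylogarithmic width. The guarantee holds at any prescribed moment of a stream of insertions and deletions chosen independently of the cascade, provided at most $N$ samples are then present.

For two samples of sizes $N_1$ and $N_2$, the weights $1/N_1$ and $-1/N_2$ give the squared MMD between their empirical laws. Taking $\tau=N^{-c}$ for any fixed $c\ge1$, it is obtained with relative error $\varepsilon$ and additive error $4\varepsilon N^{-c}$ in time

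$$Nm\,\varepsilon^{-2}\operatorname{polylog}\frac N{\varepsilon\delta}.$$

For paired data $(\boldsymbol x_i,\boldsymbol x_i')$, the quadratic mutual information $Q$ is the Gaussian double sum over the $N^2$ points $(\boldsymbol x_i,\boldsymbol x_j')$ with weights $u_{ij}=\mathbf 1\{i=j\}/N-1/N^2$. It is also known as the empirical Hilbert–Schmidt independence criterion.

**Corollary 2.** With parameters of the order given in Corollary 1, an estimate satisfying $|\hat Q-Q|\le\varepsilon(Q+4\tau)$ with probability at least $1-\delta$ can be computed in two passes and $O(NkL(m+\log L))$ operations. Here $m$ is the total dimension of a pair.

**Proof.** Use $2k$ layers. Give the first $k$ the covariance $\operatorname{diag}(\boldsymbol I,0)/k$ and the others the covariance $\operatorname{diag}(0,\boldsymbol I)/k$. Theorem 1 again gives (23), and $\|\boldsymbol u\|_1\le2$.

The cascade factors as $\boldsymbol\psi(\boldsymbol x,\boldsymbol x')=\boldsymbol F(\boldsymbol x')\boldsymbol\phi(\boldsymbol x)$, where $\boldsymbol\phi$ is the output of the first half and $\boldsymbol F(\boldsymbol x')$ is the unitary map of the second half. With $\bar{\boldsymbol\phi}=N^{-1}\sum_i\boldsymbol\phi(\boldsymbol x_i)$,

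$$\sum_{i,j}u_{ij}\boldsymbol\psi(\boldsymbol x_i,\boldsymbol x_j')=\frac1N\sum_i\boldsymbol F(\boldsymbol x_i')\left(\boldsymbol\phi(\boldsymbol x_i)-\bar{\boldsymbol\phi}\right).$$

The first pass computes $\bar{\boldsymbol\phi}$ and the second computes this sum. ∎

### 4.2 Regression on a fixed data set

**Corollary 3.** Let $\lambda>0$, $1\le s\le N$ and $\ell=\ln(3N(1+1/\lambda)/(\varepsilon\delta))$. There is a cascade with $k=O(\ell^2)$ and $L=O(s\ell^5/\varepsilon^2)$ such that, for any fixed $N$ points with $s_\lambda\le s$, with probability at least $1-\delta$,

$$(1-\varepsilon)(\boldsymbol K+\lambda\boldsymbol I)\preceq\boldsymbol A\boldsymbol A^{\mathrm T}+\lambda\boldsymbol I\preceq(1+\varepsilon)(\boldsymbol K+\lambda\boldsymbol I).\tag{24}$$

**Proof.** Take $\boldsymbol U=(\boldsymbol K+\lambda\boldsymbol I)^{-1/2}$. Its rows have norm at most $\lambda^{-1/2}$, so (10) holds with $\Gamma=\max(e,N^2/\lambda)$. Apply Theorem 1 and (21) with $r=N$, and take real parts using (8). ∎

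The linear dependence on $s$ cannot be improved in general. For widely separated points and $\lambda=1/4$, $s_\lambda$ is close to $4N/5$, and (24) with $\varepsilon=1/2$ forces $\boldsymbol A$ to have rank $N$.

Inequality (24) lets a BLS match a full kernel machine even under a nonconvex loss. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel. Let $\Phi$ be a loss satisfying $|\Phi(\boldsymbol e)-\Phi(\boldsymbol e')|\le c\|\boldsymbol e-\boldsymbol e'\|/\sqrt N$. The MEE loss $-V$ for scalar errors qualifies with $c=2/\sigma$, because its kernel is $1/\sigma$-Lipschitz. Define

$$J_{\mathcal H}(\gamma)=\inf_{f\in\mathcal H}\left\{\Phi\big(\boldsymbol y-(f(\boldsymbol x_i))_i\big)+\gamma\|f\|_{\mathcal H}^2\right\},\qquad J_{\boldsymbol A}(\gamma)=\inf_{\boldsymbol w}\left\{\Phi(\boldsymbol y-\boldsymbol{Aw})+\gamma\|\boldsymbol w\|^2\right\}.$$

**Corollary 4.** On the event (24), simultaneously for all targets $\boldsymbol y$, all such losses and all $\gamma>0$,

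$$J_{\mathcal H}\left(\frac\gamma{1+\varepsilon}\right)-\frac{c^2\lambda}{2\gamma N}\le J_{\boldsymbol A}(\gamma)\le J_{\mathcal H}\left(\frac\gamma{1-\varepsilon}\right)+\frac{c^2\lambda}{4\gamma N}.$$

**Proof.** The ridge regression identity states that

$$\boldsymbol v^{\mathrm T}(\boldsymbol A\boldsymbol A^{\mathrm T}+\lambda\boldsymbol I)^{-1}\boldsymbol v=\min_{\boldsymbol w}\left\{\|\boldsymbol w\|^2+\|\boldsymbol v-\boldsymbol{Aw}\|^2/\lambda\right\}.\tag{25}$$

The same identity holds for $\boldsymbol K$, with the minimum taken over $\mathcal H$.

Given $f\in\mathcal H$, put $\boldsymbol v=(f(\boldsymbol x_i))_i$. By (24) and these identities, some $\boldsymbol w$ satisfies $\|\boldsymbol w\|^2+z^2/\lambda\le\|f\|_{\mathcal H}^2/(1-\varepsilon)$, where $z=\|\boldsymbol v-\boldsymbol{Aw}\|$. Hence

$$\Phi(\boldsymbol y-\boldsymbol{Aw})+\gamma\|\boldsymbol w\|^2\le\Phi(\boldsymbol y-\boldsymbol v)+\frac{\gamma\|f\|_{\mathcal H}^2}{1-\varepsilon}+\frac{cz}{\sqrt N}-\frac{\gamma z^2}\lambda.$$

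The last two terms total at most $c^2\lambda/(4\gamma N)$, which proves the upper bound. Exchanging the two models and using the coefficient $\gamma/(1+\varepsilon)$ gives the lower bound with error $(1+\varepsilon)c^2\lambda/(4\gamma N)$. ∎

### 4.3 Function approximation

Let $P$ be any probability law on $\mathbb R^m$, and let $T$ be the integral operator of the kernel on $L^2(P)$. Bach [9] showed that about $d_\lambda=\operatorname{tr}T(T+\lambda)^{-1}$ features approximate $\mathcal H$ when they are sampled from a distribution tailored to $P$. The cascade achieves this, up to logarithms, knowing only an upper bound on $d_\lambda$.

**Corollary 5.** Let $0<\lambda<1$ and $1\le s\le1/\lambda$. There is a cascade of width $O(s\ln^5(2/\lambda))$ and depth $O(\ln^2(2/\lambda))$ such that, for every fixed $P$ with $d_\lambda\le s$, with probability at least $0.9$,

$$\min_{\boldsymbol w}\left\{\|f-\boldsymbol w^{\mathrm T}\boldsymbol a\|_{L^2(P)}^2+\lambda\|\boldsymbol w\|^2\right\}\le2\lambda\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H.$$

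**Proof.** For the analysis only, draw $N=\lceil C\lambda^{-6}\rceil$ independent points from $P$, with $C$ a large constant. The quantity $s_{N\lambda}$ is a concave function of the empirical covariance operator in $\mathcal H$, whose mean has the same nonzero spectrum as $T$. Thus $\mathrm E\,s_{N\lambda}\le d_\lambda$, and $s_{N\lambda}\le50s$ with probability at least $0.98$.

Apply Corollary 3 with regularization $N\lambda$, bound $50s$, $\varepsilon=1/2$ and $\delta=0.02$. With probability at least $0.96$ over the sample and the cascade,

$$\boldsymbol K-2\boldsymbol A\boldsymbol A^{\mathrm T}\preceq N\lambda\boldsymbol I.\tag{26}$$

Let $\hat T$ be the integral operator of $\boldsymbol a(\boldsymbol x)^{\mathrm T}\boldsymbol a(\boldsymbol x')$. Fix a cascade for which the compact operator $T-2\hat T$ has an eigenvalue greater than $2\lambda$. The kernel of this operator is bounded by 3, so a corresponding unit eigenfunction $v$ is bounded by $3/(2\lambda)$.

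Put $\boldsymbol v=(v(\boldsymbol x_i))_i$. The averages $N^{-2}\boldsymbol v^{\mathrm T}(\boldsymbol K-2\boldsymbol A\boldsymbol A^{\mathrm T})\boldsymbol v$ and $N^{-1}\|\boldsymbol v\|^2$ differ from their population values by $O(\lambda^{-2}N^{-1/2})$ in root mean square. By Chebyshev's inequality, with probability at least $1/2$ the first exceeds $3\lambda/2$ and the second is below $3/2$. This violates (26), so such cascades have probability at most $0.08$.

For every other cascade, $T\preceq2(\hat T+\lambda)$. Each $f\in\mathcal H$ equals $T^{1/2}h$ in $L^2(P)$ for some $h$ with $\|h\|_{L^2(P)}\le\|f\|_{\mathcal H}$. Hence $\langle f,(\hat T+\lambda)^{-1}f\rangle\le2\|f\|_{\mathcal H}^2$. The operator form of (25) completes the proof. ∎

## 5 Conclusion

A cascade of polylogarithmic depth turns random Fourier features into a spectral approximation of the regularized Gaussian kernel matrix, for data of any dimension and radius. Its width matches the effective dimension up to logarithmic factors. For a single double sum at fixed accuracy the width is polylogarithmic. This yields an incremental estimator of the error entropy, and nearly linear algorithms for signed kernel criteria with an inverse-polynomial additive term.

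The study is theoretical, and the constants have not been optimized. Corollary 4 compares optimal values and does not assert that a fixed-point iteration reaches them. Evaluating the nodes costs about $mL$ operations per sample, up to logarithms, so the sketches of [14] can be faster on data of small radius. Reducing this cost to about $m+L$ is left open.
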